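# Tight Bounds for Fitting Unrestricted TGDs to Relational Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of fitting unrestricted tuple-generating dependencies (TGDs) to finite relational structures that are labeled as positive or negative. The existence of a fitting TGD is co3NExpTime-complete, and the existence of a fitting ontology (a finite set of TGDs) is co2NExpTime-complete. For both problems, the upper bound was known and the best lower bound was coNExpTime. We also prove triple and double exponential lower bounds on the size of fitting TGDs and ontologies, again matching the known upper bounds. All of these lower bounds hold for one fixed positive example over a fixed schema of unary and binary relations. For ontologies of full TGDs over schemas of unbounded arity, we show that fitting existence is $\Theta^p_2$-hard and reduces in quasi-polynomial time to a problem in $\Theta^p_2$.

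## 1 Introduction

A *fitting problem* asks for a formula that is true in each of finitely many positive examples and false in each of finitely many negative ones. Such problems arise when queries or schema mappings are derived from sample data (ten Cate and Dalmau 2015; ten Cate et al. 2023). Hosemann, Jung, Lutz, and Rudolph (2025) studied the version in which the examples are finite relational structures and the formula is a tuple-generating dependency (TGD), also called an existential rule, or an ontology, meaning a finite set of TGDs.

Their classification is tight for several classes of TGDs. For instance, fitting existence is coNExpTime-complete for guarded, frontier-guarded, and frontier-one TGDs. For unrestricted TGDs, they prove coNExpTime-hardness, a co3NExpTime upper bound for single TGDs, and a co2NExpTime upper bound for ontologies, and they ask for the exact complexity. Their bounds on the size of fittings are equally far apart.

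In this article, we close these gaps. Fitting TGD existence is co3NExpTime-complete and fitting TGD-ontology existence is co2NExpTime-complete. Smallest fitting TGDs can be of triple exponential size, and smallest fitting ontologies of double exponential size. The lower bounds use a fixed schema of unary and binary relations and a single *fixed* positive example. For ontologies, one negative example suffices.

The three exponentials arise as follows. The product of the negative examples can describe a path of exponential length. Its homomorphisms to the positive example realize all truth assignments to the vertices of the path. A rule head can then have a variable for every *set* of such assignments, and these sets serve as the coordinates of a triple exponential grid.

We then turn to ontologies of full TGDs over schemas of unbounded arity, the only other case in which Hosemann et al. leave the complexity open. They show that it is DP-hard and in $\Sigma^p_2$. We prove that it is $\Theta^p_2$-hard and reduces in time $n^{O(\log n)}$ to a problem in $\Theta^p_2$. This determines its complexity up to quasi-polynomial time reductions.

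Proofs that are not given in the main text are in the appendix.

**Related Work.** The closest work is that of Hosemann et al. (2025), whose upper bounds for unrestricted TGDs we use. From their hardness proofs we also borrow the device of copying part of a negative example into a positive one and mapping a tuple of a product to its first component in that copy. For GLAV schema mappings, a gap between coNExpTime and co2NExpTime already appears in (ten Cate and Dalmau 2015), and our reduction closes it too. Encoding binary counters and tilings in direct products goes back to that paper and to Willard (2010). That intersections of automata can describe exponentially long words is classical (Kozen 1977).

Our upper bound for full TGDs combines sparsification by low-degree polynomials (Jansen and Pieterse 2016), the degree reduction from algebraic proofs of Sauer's lemma (Smolensky 1997), and the census technique (Hemachandra 1989). Fitting ontologies to examples that consist of an ABox and a query is a different problem; see (Grosser and Lutz 2026).

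## 2 Preliminaries

We write $\exp_1(n)=2^n$ and $\exp_{\kappa+1}(n)=2^{\exp_\kappa(n)}$.

**Instance, Homomorphism, Product.** A *schema* is a finite set of relation symbols of positive arity. An *instance* $I$ is a finite set of facts $R(\bar a)$, and $\mathsf{adom}(I)$ is the set of values in them. A *homomorphism* $h:I\to J$ maps $\mathsf{adom}(I)$ to $\mathsf{adom}(J)$ so that facts go to facts. The values of a *direct product* of instances are tuples, and a fact holds in the product if it holds in every component. For a finite set $\Omega$, we write $I^\Omega$ for the product of copies of $I$ indexed by $\Omega$, and $y(\omega)$ for the $\omega$-component of a value $y$.

**TGDs, Ontologies.** A *TGD* has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. Its *body* $\varphi$ and *head* $\psi$ are conjunctions of relational atoms without constants, which we identify with instances. The shared variables $\bar x$ form the *frontier*. An instance $I$ satisfies the TGD if for every homomorphism $\varphi\to I$, some homomorphism $\psi\to I$ agrees with it on the frontier. The TGD is *full* if $\bar z$ is empty. An *ontology* is a finite set of TGDs.

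**Fitting Problems.** Let $\mathsf P$ and $\mathsf N$ be non-empty finite sets of instances. A TGD or ontology over their schema *fits* $(\mathsf P,\mathsf N)$ if it is satisfied by all members of $\mathsf P$ and by no member of $\mathsf N$. *Fitting TGD existence* and *fitting ontology existence* ask whether a given pair has such a fitting. Some ontology fits $(\mathsf P,\mathsf N)$ if and only if for each $N\in\mathsf N$, some TGD fits $(\mathsf P,\{N\})$. In particular, the two problems coincide when $|\mathsf N|=1$.

**Theorem 1** (Hosemann et al. 2025, Section 6)**.** *For unrestricted TGDs, fitting TGD existence is in co3NExpTime and fitting ontology existence is in co2NExpTime. If a fitting TGD (ontology) exists, then so does one of at most triple (double) exponential size.*

**Domino Systems.** A *domino system* consists of a finite set $D$ and relations $D_h,D_v\subseteq D^2$. It *tiles the $s$-torus with initial word* $w_0\cdots w_{l-1}$ if some map $\theta:\mathbb Z_s^2\to D$ satisfies $\theta(i,0)=w_i$ for $i<l$ and, for all $i,j$,
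$$(\theta(i,j),\theta(i+1,j))\in D_h,\qquad(\theta(i,j),\theta(i,j+1))\in D_v .$$

We use Theorem 6.1.2 of Börger, Grädel, and Gurevich (1997). It concerns nondeterministic Turing machines in a normal form that can be reached with polynomial overhead. For each such machine, it provides a domino system and a length-preserving linear time map $x\mapsto w_x$ with two properties. If $x$ is accepted within time and space $t$, then the system tiles the $s$-torus with initial word $w_x$ for every $s\ge t+2$. If $x$ is not accepted, then it tiles no torus with that initial word.

For $\kappa\in\{2,3\}$, fix a $\kappa$NExpTime-complete language $L_\kappa\subseteq\{0,1\}^*$. Applying the theorem to a machine for $0L_2\cup 1L_3$ gives a domino system $(D,D_h,D_v)$, fixed from now on, with this property:

$(\ast)$ For $\kappa\in\{2,3\}$, one can compute from $x$ in polynomial time a word $w\in D^+$ and a number $n\geq 1$ in unary such that for all $s\ge\exp_\kappa(n)$, we have $x\in L_\kappa$ iff the $s$-torus can be tiled with initial word $w$.

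**Automata.** Let $\Gamma=D\cup\{\#,\mathtt a,\mathtt b\}$ and $\Lambda=\Gamma\cup\{\triangleright,\triangleleft\}$, where the five added symbols are fresh. An *automaton* $A=(V,E,\ell)$ is a finite directed graph, $E\subseteq V^2$, with a labeling $\ell:E\to2^\Lambda$. We require that exactly one edge carries $\triangleright$, that exactly one edge carries $\triangleleft$, and that both are loops. They mark the *initial* and the *final* vertex. We write an edge as $e=(e_0,e_1)$.

A *run* is a sequence $v_0\gamma_1v_1\cdots\gamma_mv_m$ from the initial to the final vertex with $(v_{i-1},v_i)\in E$ and $\gamma_i\in\Gamma\cap\ell(v_{i-1},v_i)$ for all $i$. If this is the only run, then $A$ *spells* the word $\gamma_1\cdots\gamma_m$.

The *product* $A_0\times\cdots\times A_k$ is the automaton whose vertices are the tuples of vertices and whose edges are the tuples of edges. Each edge is labeled by the intersection of the label sets of its components. The runs of the product correspond to tuples of runs on a common word.

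## 3 Fitting Existence for Unrestricted TGDs

We show that all bounds in Theorem 1 are optimal. The main result concerns complexity.

**Theorem 2.** *There is an instance $P$, over a schema with only unary and binary symbols, such that for sets $\mathsf N$ of instances over this schema:*

1. *deciding whether a TGD fits $(\{P\},\mathsf N)$ is co3NExpTime-complete;*
2. *deciding whether an ontology fits $(\{P\},\mathsf N)$ is co2NExpTime-complete, even if $|\mathsf N|=1$.*

*In particular, fitting TGD existence is co3NExpTime-complete and fitting ontology existence is co2NExpTime-complete.*

We first translate satisfiability of clauses over a Boolean algebra into fitting non-existence. We then give clauses that describe a tiling.

**Clause Systems.** A *term* is built from variables and the constants $0,1$ using $\cap$, $\cup$, and $\setminus$. An *atom* is a predicate applied to terms. A *clause system* $\Phi$ is a finite set of clauses
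$$\alpha_1\wedge\dots\wedge\alpha_p\to\alpha'_1\vee\dots\vee\alpha'_{p'}\qquad(p,p'\ge0)$$
over such atoms. Its predicates include a binary predicate $\mathsf{In}_\lambda$ for each $\lambda\in\Lambda$.

For an automaton $A=(V,E,\ell)$, let
$$\Omega=\{0,1\}^V\qquad\text{and}\qquad g_v=\{\omega\in\Omega\mid\omega(v)=1\}\quad(v\in V).$$
Terms are evaluated in the power set $2^\Omega$, with $0=\emptyset$ and $1=\Omega$. An *$A$-interpretation* assigns to each predicate a relation on $2^\Omega$ such that $\mathsf{In}_\lambda(g_{e_0},g_{e_1})$ holds whenever $e\in E$ and $\lambda\in\ell(e)$.

An $A$-interpretation is a *solution on* $Z\subseteq2^\Omega$ if every clause is true whenever its variables take values in $Z$. Compound terms may take values outside $Z$. A *solution* is a solution on all of $2^\Omega$. Smaller sets $Z$ will be needed for the size bounds.

**The Examples.** Fix a clause system $\Phi$. Choose $r\ge2$ so that all predicates have arity at most $r$ and, after renaming, all variables are among $x_1,\dots,x_r$. For a predicate $Q$ of arity $l$, let $Q^\circ$ be the atom $Q(x_1,\dots,x_l)$. Let $\mathsf{At}$ consist of the atoms in $\Phi$ and all atoms $Q^\circ$. A *type* is a set $t\subseteq\mathsf{At}$ that satisfies all clauses when atoms are read as propositional variables and exactly those in $t$ are true.

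The schema has unary symbols $U_\lambda$ and binary symbols $S_{ij}$, $R_\lambda$, $F_\alpha$, for $\lambda\in\Lambda$, $i,j\in\{0,1\}$, and $\alpha\in\mathsf{At}$. For $\alpha=Q(\tau_1,\dots,\tau_l)$, define the map on $r$-tuples
$$f_\alpha(\bar x)=(\tau_1(\bar x),\dots,\tau_l(\bar x),0,\dots,0).$$
It can be evaluated in any Boolean algebra, in particular in $\{0,1\}$ and in $2^\Omega$. We use four building blocks, with disjoint sets of values.

- $B$ has the values $\bar b\in\{0,1\}^r$ and the facts $F_\alpha(\bar b,f_\alpha(\bar b))$.
- $T$ has the types as values. For an atom $\alpha$ with predicate $Q$, it contains $F_\alpha(t,t')$ if and only if ($\alpha\in t\Leftrightarrow Q^\circ\in t'$).
- $C$ has the values $(M,\beta_0,\beta_1)$ with $M\subseteq\Lambda$ and $\beta_0,\beta_1\in\{0,1\}$. It contains $U_\lambda((M,\beta_0,\beta_1))$ for $\lambda\in M$, and $S_{ij}((M,\beta_0,\beta_1),(M',\beta'_0,\beta'_1))$ whenever $\beta_i=\beta'_j$.
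- For an automaton $A$, the instance $\widehat A$ has the edges of $A$ as values. It contains $U_\lambda(e)$ for $\lambda\in\ell(e)$, and $S_{ij}(e,e')$ whenever $e_i=e'_j$.

For $J=C$ or $J=\widehat A$, let $J^+$ extend $J\cup T$ by a fresh value $\star$ and the following facts, for all $\lambda,i,j$, all $a\in\mathsf{adom}(J)$, and all types $t$:

- $U_\lambda(\star)$, $S_{ij}(\star,\star)$, $S_{ij}(\star,a)$, $S_{ij}(a,\star)$, and $R_\lambda(\star,t)$;
- $R_\lambda(a,t)$, provided that $\mathsf{In}_\lambda^\circ\in t$.

The positive example $P_\Phi$ extends $C^+\cup B$ by the facts

- $R_\lambda(\star,\bar b)$ for all $\lambda\in\Lambda$ and $\bar b\in\{0,1\}^r$;
- $R_\lambda((M,\beta_0,\beta_1),(\beta_0,\beta_1,0,\dots,0))$ for all values $(M,\beta_0,\beta_1)$ of $C$ and all $\lambda\in M$.

It depends only on $\Phi$. Automata $A_0,\dots,A_k$, with $k\ge0$, give the negative examples
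$$\mathsf N(A_0,\dots,A_k)=\{\widehat A_0^{\,+},\widehat A_1,\dots,\widehat A_k\},$$
which can be computed in polynomial time.

Informally, the values of $B^\Omega$ are the $r$-tuples over $2^\Omega$, and a homomorphism $B^\Omega\to T$ is an interpretation that satisfies $\Phi$. The $R_\lambda$-facts enforce the required $\mathsf{In}_\lambda$-facts. The value $\star$ absorbs those values of $C^\Omega$ that do not stand for an edge.

**Lemma 1.** *Let $A=A_0\times\dots\times A_k$ and $\mathsf N=\mathsf N(A_0,\dots,A_k)$.*

1. *If $\Phi$ has no solution for $A$, then some TGD fits $(\{P_\Phi\},\mathsf N)$. It can be chosen with only symbols $U_\lambda,S_{ij}$ in the body and only symbols $R_\lambda,F_\alpha$ in the head.*
2. *If a TGD with $q$ variables in its head fits $(\{P_\Phi\},\mathsf N)$, then there is a set $Z\subseteq 2^\Omega$ with $|Z|\le rq$ on which $\Phi$ has no solution for $A$.*

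*In particular, a fitting TGD exists if and only if $\Phi$ has no solution for $A$.*

**The Clauses.** We now define a concrete system $\Phi$ and set $P=P_\Phi$. Below, $\gamma$ ranges over $\Gamma$ and $d,d'$ range over $D$. The first group of clauses selects the edges that lie on a run:
$$
\begin{aligned}
&\mathsf{In}_\triangleright(x,x)\to\mathsf{Fw}(x),\qquad \mathsf{Fw}(x)\wedge\mathsf{In}_\gamma(x,y)\to\mathsf{Fw}(y) &&(1)\\
&\mathsf{In}_\triangleleft(x,x)\to\mathsf{Bw}(x),\qquad \mathsf{In}_\gamma(x,y)\wedge\mathsf{Bw}(y)\to\mathsf{Bw}(x) &&(2)\\
&\mathsf{Fw}(x)\wedge\mathsf{In}_\gamma(x,y)\wedge\mathsf{Bw}(y)\to\mathsf{Step}_\gamma(x,y) &&(3)
\end{aligned}
$$
Along a run of length $m$, the second group cuts $\Omega$ into $2^m$ ordered cells and uses them as the bits of a counter:
$$
\begin{aligned}
&\mathsf{In}_\triangleright(x,x)\to\mathsf{Cut}(x,1,0) &&(4)\\
&\mathsf{Cut}(x,u,v)\wedge\mathsf{Step}_\gamma(x,y)\to\mathsf{Cut}(y,\,u\setminus y,\,v) &&(5)\\
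&\mathsf{Cut}(x,u,v)\wedge\mathsf{Step}_\gamma(x,y)\to\mathsf{Cut}(y,\,u\cap y,\,v\cup(u\setminus y)) &&(6)\\
&\mathsf{Cut}(x,u,v)\wedge\mathsf{In}_\triangleleft(x,x)\wedge\mathsf{Num}(z)\to\mathsf{Succ}((z\setminus u)\cup v,\,(z\setminus v)\cup u) &&(7)\\
&\mathsf{Num}(0),\qquad\mathsf{Succ}(1,0),\qquad\mathsf{Succ}(x,y)\to\mathsf{Num}(y) &&(8)\\
&\mathsf{In}_\triangleright(x,x)\to\mathsf{Pos}(x,0),\qquad\mathsf{Pos}(x,u)\wedge\mathsf{Step}_\gamma(x,y)\wedge\mathsf{Succ}(u,v)\to\mathsf{Pos}(y,v) &&(9)
\end{aligned}
$$
If the run contains a letter from $D$, the third group demands a tiling:
$$
\begin{aligned}
&\mathsf{Step}_d(u,v)\wedge\mathsf{Num}(x)\wedge\mathsf{Num}(y)\to\textstyle\bigvee_{d'\in D}\mathsf{Tile}_{d'}(x,y) &&(10)\\
&\mathsf{Pos}(x,u)\wedge\mathsf{Step}_d(x,y)\to\mathsf{Tile}_d(u,0) &&(11)\\
&\mathsf{Tile}_d(x,z)\wedge\mathsf{Succ}(x,y)\wedge\mathsf{Tile}_{d'}(y,z)\to\bot\quad\text{if }(d,d')\notin D_h &&(12)\\
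&\mathsf{Tile}_d(z,x)\wedge\mathsf{Succ}(x,y)\wedge\mathsf{Tile}_{d'}(z,y)\to\bot\quad\text{if }(d,d')\notin D_v &&(13)
\end{aligned}
$$
If the run contains $\#$, the last group produces a contradiction that involves every counter value:
$$
\begin{aligned}
&\mathsf{Step}_\#(x,y)\to\mathsf{Reach}(0),\qquad\mathsf{Reach}(1)\to\bot &&(14)\\
&\mathsf{Reach}(x)\wedge\mathsf{Succ}(x,y)\to\mathsf{Reach}(y) &&(15)
\end{aligned}
$$

**Lemma 2.** *Let $A$ spell a word $ww'$ of length $m$, with $w'\in\{\mathtt a,\mathtt b\}^*$, and let $s=\exp_2(m)$.*

1. *If $w\in D^+$, then $\Phi$ has a solution for $A$ if and only if the $s$-torus can be tiled with initial word $w$.*
2. *If $w=\#$, then $\Phi$ has no solution for $A$, but it has a solution on every $Z$ with $|Z|\le s-2$.*

Several negative examples gain one more exponential, since a product of small automata can spell a long word.

**Lemma 3.** *Given $w\in(D\cup\{\#\})^+$ and $n\ge1$ in unary, one can construct in polynomial time*

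1. *an automaton that spells $w\mathtt a^n$;*
2. *automata $A_0,\dots,A_n$ whose product spells a word $ww'$ of length at least $2^n$, with $w'\in\{\mathtt a,\mathtt b\}^*$.*

*Proof of Theorem 2.* The upper bounds are those of Theorem 1. For Point 1, take an input $x$ for $L_3$ and compute $w$ and $n$ as in $(\ast)$. Let $A_0,\dots,A_n$ be as in Lemma 3(2). Their product spells a word of length $m\ge2^n$, so $s=\exp_2(m)\ge\exp_3(n)$. By $(\ast)$ and Lemma 2(1), we have $x\in L_3$ iff $\Phi$ has a solution for the product. By Lemma 1, this holds iff no TGD fits $(\{P\},\mathsf N(A_0,\dots,A_n))$.

For Point 2, argue in the same way with $L_2$ and the single automaton from Lemma 3(1). Then $s\ge\exp_2(n)$ and there is only one negative example. ∎

The same positive example shows that the size bounds in Theorem 1 are tight.

**Theorem 3.** *For every $n\ge1$, there are a set of instances $\mathsf N_n$ and an instance $N'_n$, both of size polynomial in $n$, such that*

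1. *some TGD fits $(\{P\},\mathsf N_n)$, and every such TGD has at least $\exp_3(n)$ variables in its head;*
2. *some ontology fits $(\{P\},\{N'_n\})$, and every such ontology contains a TGD with at least $\exp_2(n)$ variables in its head.*

*Proof.* Apply Lemma 3 to $w=\#$ and the number $n+r$, and form the corresponding negative examples. For Point 1, use the second construction and let $\kappa=3$. For Point 2, use the first and let $\kappa=2$. The number $s$ in Lemma 2 then satisfies
$$s\ \ge\ \exp_\kappa(n+r)\ \ge\ 2^r\exp_\kappa(n)\ \ge\ r\exp_\kappa(n)+1 .$$
By Lemmas 2(2) and 1(1), a fitting TGD exists. By Lemmas 2(2) and 1(2), a fitting TGD with $q$ head variables has $rq\ge s-1$, and so $q\ge\exp_\kappa(n)$. Finally, when there is only one negative example, every fitting ontology contains a fitting TGD. ∎

The reduction also applies to schema mappings. There, an example is a pair $(I,J)$ of instances over disjoint source and target schemas. A *GLAV mapping* is a finite set of TGDs with bodies over the source schema and heads over the target schema, evaluated in $I\cup J$. Declare $U_\lambda,S_{ij}$ to be source symbols and $R_\lambda,F_\alpha$ to be target symbols, and split our examples accordingly. The TGD from Lemma 1(1) has the required form, and Lemma 1(2) covers all TGDs. We obtain a lower bound that matches the upper bound of ten Cate and Dalmau (2015).

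**Corollary 1.** *The existence of a fitting GLAV mapping is co2NExpTime-hard, even for fixed schemas with only unary and binary symbols, one fixed positive example, and one negative example.*

Theorem 2(2) can also be read as saying that the class of finite instances that satisfy all TGDs true in $P$ is 2NExpTime-complete. By the time hierarchy theorem, this class is not in ExpTime. So no second-order sentence defines it, and in particular no finite set of TGDs does.

## 4 Fitting Existence for Full TGDs

We now consider ontologies of full TGDs. The schema is part of the input and arities are unbounded. Recall that $\Theta^p_2$ is the class of problems solvable in polynomial time with non-adaptive queries to an NP oracle (Wagner 1990).

**Theorem 4.** *The existence of a fitting ontology of full TGDs*

1. *is $\Theta^p_2$-hard under polynomial time reductions, even for one negative example;*
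2. *many-one reduces in time $n^{O(\log n)}$ to a problem in $\Theta^p_2$.*

Thus the problem is not in DP unless $\mathrm{DP}=\Theta^p_2$. It is not $\Sigma^p_2$-hard unless all of $\Sigma^p_2$ can be decided in quasi-polynomial time with an NP oracle.

Call a fact $R(\bar a)$ over $\mathsf{adom}(N)$ *implied* if $R(h(\bar a))\in P$ for all $P\in\mathsf P$ and all homomorphisms $h:N\to P$. As observed by Hosemann et al. (2025), an ontology of full TGDs fits $(\mathsf P,\mathsf N)$ if and only if every $N\in\mathsf N$ lacks one of its implied facts. Indeed, such a fact gives a TGD $N\to R(\bar a)$ that fits $(\mathsf P,\{N\})$. Conversely, if a full TGD holds in $\mathsf P$ and fails in $N$, then the image of a violated head atom is such a fact.

The upper bound rests on the fact that quasi-polynomially many homomorphisms suffice to test all facts at once. Let $d\geq 1$. For $h:N\to P$, define a vector $\mathbf v(h)$ over the two-element field $\mathbb F_2$. It has one coordinate for every set of at most $d$ pairs $(a,p)\in\mathsf{adom}(N)\times\mathsf{adom}(P)$. The coordinate is $1$ iff $h(a)=p$ for all pairs in the set.

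**Lemma 4.** *Suppose that $P$ has fewer than $2^d$ facts. Let $H$ be the set of all homomorphisms $N\to P$, and let $H'\subseteq H$ be such that $\mathbf v(H')$ and $\mathbf v(H)$ have the same span. If $R(h(\bar a))\in P$ for all $h\in H'$, then the same holds for all $h\in H$.*

An NP oracle can find the dimension of this span. One further query guesses a basis together with the missing facts.

## 5 Conclusion

We have determined the complexity of fitting existence and the worst-case size of fittings for unrestricted TGDs and their ontologies. Fixing the schema and the positive example makes none of these problems easier. Our schema has many unary and binary symbols, and we do not know whether one binary symbol suffices. For ontologies of full TGDs, our bounds agree only up to quasi-polynomial time reductions, and membership in $\Theta^p_2$ remains open.

## A Proofs for Section 3

### Proof of Lemma 1

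Let $A=(V,E,\ell)$, $P=P_\Phi$, $N_0=\widehat A_0^{\,+}$, and $N_j=\widehat A_j$ for $1\le j\le k$. Write $\pi_j$ for the projection of a tuple to its $j$-th component. Each $\pi_j$ is a homomorphism from $\widehat A$ to $N_j$.

We identify a value $y$ of $B^\Omega$ with the tuple $(X_1,\dots,X_r)$, where $X_i$ is the set of all $\omega$ for which the $i$-th bit of $y(\omega)$ is $1$. The facts of $B^\Omega$ are then exactly the facts $F_\alpha(y,f_\alpha(y))$. For $e\in E$, let
$$\bar g_e=(g_{e_0},g_{e_1},\emptyset,\dots,\emptyset),\quad\text{so that}\quad\bar g_e(\omega)=(\omega(e_0),\omega(e_1),0,\dots,0).$$

**Point 1.** Let $\rho$ be the TGD with body $\widehat A$ and head
$$B^\Omega\ \cup\ \{R_\lambda(e,\bar g_e)\mid e\in E,\ \lambda\in\ell(e)\},$$
in which the values of $B^\Omega$ are existentially quantified.

*$P$ satisfies $\rho$.* Let $h:\widehat A\to P$. Since $S_{00}(e,e)\in\widehat A$, each $h(e)$ is $\star$ or a value $(M^e,\beta^e_0,\beta^e_1)$ of $C$. In the second case, the $U_\lambda$-facts give $\ell(e)\subseteq M^e$. If $e_i=e'_j$ and neither edge is mapped to $\star$, then the fact $S_{ij}(e,e')$ gives $\beta^e_i=\beta^{e'}_j$. Hence there is an $\omega\in\Omega$ with $\omega(e_i)=\beta^e_i$ for all $i$ and all $e$ with $h(e)\ne\star$.

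Extend $h$ by sending each value $y$ of $B^\Omega$ to $y(\omega)$. This preserves the $F_\alpha$-facts. The atom $R_\lambda(e,\bar g_e)$ is sent to $R_\lambda(\star,\bar g_e(\omega))$ or to
$$R_\lambda((M^e,\beta^e_0,\beta^e_1),(\beta^e_0,\beta^e_1,0,\dots,0))\quad\text{with }\lambda\in M^e.$$
Both are facts of $P$.

*$N_j$ violates $\rho$ for $j\ge1$.* The body maps to $N_j$ by $\pi_j$, but $N_j$ has no $F_\alpha$-facts.

*$N_0$ violates $\rho$.* Suppose that a homomorphism $c$ from the head to $N_0$ agrees with $\pi_0$ on the frontier. All $F_\alpha$-facts of $N_0$ lie in $T$, so $c$ maps $B^\Omega$ homomorphically to $T$. Interpret each predicate $Q$ by
$$Q(X_1,\dots,X_l)\text{ holds}\quad\text{iff}\quad Q^\circ\in c(X_1,\dots,X_l,\emptyset,\dots,\emptyset).$$
Let $\alpha\in\mathsf{At}$ have predicate $Q$, and view $y\in(2^\Omega)^r$ as an assignment to $x_1,\dots,x_r$. Then $\alpha$ is true under $y$ iff $Q^\circ\in c(f_\alpha(y))$. Since $F_\alpha(c(y),c(f_\alpha(y)))\in T$, this holds iff $\alpha\in c(y)$. As $c(y)$ is a type, all clauses are true under $y$.

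For $e\in E$ and $\lambda\in\ell(e)$, we have $R_\lambda(\pi_0(e),c(\bar g_e))\in N_0$ and $\pi_0(e)\ne\star$. Thus $\mathsf{In}^\circ_\lambda\in c(\bar g_e)$, which means that $\mathsf{In}_\lambda(g_{e_0},g_{e_1})$ holds. We have found a solution, contrary to the assumption.

**Point 2.** Let $\rho$ be a fitting TGD with body $\varphi$ and head $\psi$, where $\psi$ has $q$ variables. For each $j$, choose a homomorphism $\mu_j:\varphi\to N_j$ that witnesses the violation of $\rho$. Together they form a homomorphism $\mu$ from $\varphi$ to $\Pi=N_0\times\dots\times N_k$ with $\pi_0\circ\mu=\mu_0$.

If $k=0$, then $\Pi=N_0$. If $k\ge1$, then $\Pi$ has only $U_\lambda$- and $S_{ij}$-facts. In both cases, each value of $\Pi$ is an edge of $A$, a tuple whose $0$-th component is $\star$, or (only if $k=0$) a type. The facts of $\Pi$ among the edges of $A$ are those of $\widehat A$.

*Mapping the head to a power of $P$.* For $\omega\in\Omega$, define $h_\omega$ on $\mathsf{adom}(\Pi)$ as follows. An edge $e$ goes to $(\ell(e),\omega(e_0),\omega(e_1))$, a tuple with $0$-th component $\star$ goes to $\star$, and a type goes to itself. This maps $\widehat A$ homomorphically to $C$. All other facts of $\Pi$ are mapped to facts added in the passage from $C$ to $C^+$. So $h_\omega$ is a homomorphism $\Pi\to P$.

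Let $\eta=(h_\omega)_{\omega\in\Omega}:\Pi\to P^\Omega$. Distinct vertices are separated by some $\omega$, so $\eta$ is injective on $E$.

Since $P$ satisfies $\rho$, for each $\omega$ there is a homomorphism $\psi\to P$ that agrees with $h_\omega\circ\mu$ on the frontier. These combine to a homomorphism $\nu:\psi\to P^\Omega$ that agrees with $\eta\circ\mu$ on the frontier. Let $Y$ be the image of $\nu$. Let $Z$ consist of the sets $X_1,\dots,X_r$, for all values $(X_1,\dots,X_r)$ of $B^\Omega$ that belong to $Y$. Then $|Z|\le rq$.

Suppose that $\Phi$ has a solution on $Z$. For $y\in Z^r$, let $\mathsf{tp}(y)$ be the set of atoms in $\mathsf{At}$ that are true under $y$ in this solution. It is a type.

*Mapping the image to $N_0$.* Call the values of $C$ and $\star$ *names*, and call the values of $B$ and the types *states*. In $P$, each argument position of each symbol holds only names or only states. Every $y\in Y$ occurs in a fact of $P^\Omega$, so its components are all names or all states. Fix a linear order on $\Omega$ and define $c$ on $Y$ by four cases.

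- (a) If $y=\eta(e)$ with $e\in E$, then $c(y)=\pi_0(e)$.
- (b) If $y$ is any other tuple of names, then $c(y)=\star$.
- (c) If some component of $y$ is a type, then $c(y)$ is the first such component.
- (d) If $y$ is a value of $B^\Omega$, then $c(y)=\mathsf{tp}(y)$.

We check that $c$ sends every fact of $P^\Omega$ over $Y$ to a fact of $N_0$.

- $U_\lambda(y)$. This is clear if $c(y)=\star$. If $y=\eta(e)$, then $\lambda\in\ell(e)$, so $\lambda$ also labels $\pi_0(e)$.
- $S_{ij}(y,y')$. This is clear if one of the two values goes to $\star$. Otherwise $y=\eta(e)$ and $y'=\eta(e')$, with $\omega(e_i)=\omega(e'_j)$ for all $\omega$. Then $e_i=e'_j$, and so $S_{ij}(\pi_0(e),\pi_0(e'))\in N_0$.
- $F_\alpha(y,y')$. No $F_\alpha$-fact of $P$ connects $B$ with $T$, so $y$ and $y'$ have types in the same components. If there is such a component, the first one gives a fact of $T$. Otherwise $y'=f_\alpha(y)$. With $Q$ the predicate of $\alpha$, we then have $\alpha\in\mathsf{tp}(y)$ iff $Q^\circ\in\mathsf{tp}(y')$, as required.
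- $R_\lambda(y,y')$. Here $c(y')$ is a type, so we are done if $c(y)=\star$. Otherwise $y=\eta(e)$, and we need $\mathsf{In}^\circ_\lambda\in c(y')$. If $y'$ falls under (c), say $c(y')=y'(\omega)$, this follows from $R_\lambda(h_\omega(e),y'(\omega))\in P$ and $h_\omega(e)\ne\star$. If $y'$ falls under (d), the definition of $P$ forces $\lambda\in\ell(e)$ and $y'=\bar g_e$. Then $\mathsf{In}^\circ_\lambda\in\mathsf{tp}(y')$ because the solution is an $A$-interpretation.

Thus $c\circ\nu$ is a homomorphism $\psi\to N_0$. Moreover, $c(\eta(p))=\pi_0(p)$ for every value $p$ of $\Pi$ with $\eta(p)\in Y$: the three kinds of values of $\Pi$ fall under (a), (b), and (c), respectively. So $c\circ\nu$ agrees with $\pi_0\circ\mu=\mu_0$ on the frontier. This contradicts the choice of $\mu_0$. ∎

### Proof of Lemma 2

Let $v_0\gamma_1v_1\cdots\gamma_mv_m$ be the unique run. Its vertices are pairwise distinct, since cutting out a cycle would give a second run. Clauses (1)–(9) are definite Horn clauses, so there is a least $A$-interpretation $\mathcal M$ that satisfies them. Every solution contains $\mathcal M$. We first describe $\mathcal M$, using that $v\mapsto g_v$ is injective.

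*Steps.* The predicate $\mathsf{Fw}$ holds exactly for those $g_v$ where $v$ is reachable from the initial vertex along edges that carry letters of $\Gamma$. Likewise, $\mathsf{Bw}$ holds for those $g_v$ where the final vertex is so reachable from $v$. By (3) and uniqueness of the run, the $\mathsf{Step}$-facts are exactly $\mathsf{Step}_{\gamma_i}(g_{v_{i-1}},g_{v_i})$ for $1\le i\le m$.

*Cells.* Let $\mathrm{val}_0(\omega)=0$ and $\mathrm{val}_i(\omega)=2\,\mathrm{val}_{i-1}(\omega)+\omega(v_i)$. The $\mathsf{Cut}$-facts are exactly
$$\mathsf{Cut}\big(g_{v_i},\ \{\omega\mid\mathrm{val}_i(\omega)=p\},\ \{\omega\mid\mathrm{val}_i(\omega)<p\}\big)\qquad(0\le i\le m,\ 0\le p<2^i).$$
Indeed, (4) gives the fact for $i=0$. From the fact for $(i-1,p)$, clause (5) gives the one for $(i,2p)$ and clause (6) gives the one for $(i,2p+1)$.

*Numbers.* For $0\le p<2^m$, let $W_p=\{\omega\mid\mathrm{val}_m(\omega)=p\}$. These sets partition $\Omega$, and they are non-empty because $v_1,\dots,v_m$ are distinct. For $0\le j<s$, let $\langle j\rangle$ be the union of those $W_p$ for which the bit of weight $2^p$ in $j$ is $1$. The sets $\langle j\rangle$ are pairwise distinct, with $\langle0\rangle=\emptyset$ and $\langle s-1\rangle=\Omega$.

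Consider (7) with $z=\langle j\rangle$, $u=W_p$, and $v=\bigcup_{p'<p}W_{p'}$. It derives $\mathsf{Succ}(\langle j'\rangle,\langle j'+1\rangle)$, where $j'$ arises from $j$ by clearing bit $p$ and setting all lower bits. If $p$ is the lowest zero bit of $j$, then $j'=j$. Together with (8) and (9), induction now shows that in $\mathcal M$,
$$
\begin{aligned}
\mathsf{Num}&=\{\langle j\rangle\mid 0\le j<s\},\\
\mathsf{Succ}&=\{(\langle j\rangle,\langle (j+1)\bmod s\rangle)\mid 0\le j<s\},\\
\mathsf{Pos}&=\{(g_{v_i},\langle i\rangle)\mid0\le i\le m\}.
\end{aligned}
$$

**Point 1.** Write $w=w_0\cdots w_{l-1}$. Given a tiling $\theta$, extend $\mathcal M$ by the facts $\mathsf{Tile}_{\theta(i,j)}(\langle i\rangle,\langle j\rangle)$. This satisfies (10)–(13). Clauses (14) and (15) hold because $\mathsf{Step}_\#$ and $\mathsf{Reach}$ are empty.

Conversely, take a solution. Since $w$ is non-empty, (10) provides for all $i,j$ some $d$ with $\mathsf{Tile}_d(\langle i\rangle,\langle j\rangle)$. Choose one as $\theta(i,j)$. By (11), we may choose $\theta(i,0)=w_i$ for $i<l$. By (12) and (13), $\theta$ is a tiling.

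**Point 2.** In a solution, (14) and (15) would give $\mathsf{Reach}(\langle j\rangle)$ for all $j$. This includes $\langle s-1\rangle=\Omega$, which violates (14).

Now let $|Z|\le s-2$. Choose $j^*\in\{1,\dots,s-1\}$ with $\langle j^*\rangle\notin Z$, and extend $\mathcal M$ by $\mathsf{Reach}(\langle j\rangle)$ for all $j<j^*$. Clauses (10)–(13) hold because all $\mathsf{Step}_d$ and $\mathsf{Tile}_d$ with $d\in D$ are empty. The clauses in (14) hold since $0<j^*\le s-1$. Clause (15) fails only when $y=\langle j^*\rangle$, which is not in $Z$. ∎

### Proof of Lemma 3

For Point 1, take a path labeled $w\mathtt a^n$, with a $\triangleright$-loop at its start and a $\triangleleft$-loop at its end.

For Point 2, let $A_0$ be a path labeled $w$, with a loop labeled $\{\triangleright\}$ at its start and a loop labeled $\{\triangleleft,\mathtt a,\mathtt b\}$ at its end. For $1\le j\le n$, the automaton $A_j$ has two *main* vertices $0$ and $1$. Vertex $0$ has a loop labeled $\{\triangleright,\#\}\cup D$, and vertex $1$ has a loop labeled $\{\triangleleft\}$. For each $i\in\{1,\dots,n\}$, add paths labeled $\mathtt a^i\mathtt b$, with fresh inner vertices,

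- from $0$ to $0$ and from $1$ to $1$, if $j>i$;
- from $0$ to $1$, if $j=i$;
- from $1$ to $0$, if $j<i$.

Because of $A_0$, every run of the product reads a word $ww'$ with $w'\in\{\mathtt a,\mathtt b\}^*$. While $w$ is read, $A_1,\dots,A_n$ stay at $0$. The word $w'$ must be a sequence of blocks $\mathtt a^i\mathtt b$, and after each block all of $A_1,\dots,A_n$ are at main vertices.

Read these vertices as a binary number, with $A_1$ holding the lowest bit. The block $\mathtt a^i\mathtt b$ can be read exactly when $i$ is the position of the lowest zero bit. It can then be read in only one way, and doing so increments the number. So there is exactly one run. It counts from $0$ to $2^n-1$ and has length at least $|w|+2^n-1\ge2^n$. ∎

## B Proofs for Section 4

### Proof of Lemma 4

Let $X=\{h(\bar a)\mid h\in H\}$ and $X'=\{h(\bar a)\mid h\in H'\}$. Then $X'\subseteq X$ and $|X'|<2^d$. It suffices to show that $|X|\le|X'|$.

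For a position $i$ of $\bar a$ and $p\in\mathsf{adom}(P)$, consider the function $X\to\mathbb F_2$ that is $1$ exactly on the tuples with $i$-th component $p$. Call these functions *tests*. Let $\mathcal F$ be the span of all products of at most $d$ tests.

The value of such a product at $h(\bar a)$ is a fixed coordinate of $\mathbf v(h)$. Every $\mathbf v(h)$ is a linear combination of vectors in $\mathbf v(H')$, so a function in $\mathcal F$ that vanishes on $X'$ vanishes on $X$. Hence $\dim\mathcal F\le|X'|<2^d$.

Let $y_1,\dots,y_d$ be tests, and write $y_J=\prod_{i\in J}y_i$ for $J\subseteq[d]=\{1,\dots,d\}$. These $2^d$ members of $\mathcal F$ are linearly dependent, so $\sum_{J\in\mathcal J}y_J=0$ for some non-empty family $\mathcal J$. Choose an inclusion-maximal $J_0\in\mathcal J$ and multiply by $y_{[d]\setminus J_0}$. Since $y_i^2=y_i$, we obtain
$$y_{[d]}=\sum_{J\in\mathcal J\setminus\{J_0\}}y_{J\cup([d]\setminus J_0)} .$$
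No $J$ on the right contains $J_0$, so each summand has fewer than $d$ factors. By induction, all products of tests lie in $\mathcal F$. These include the indicator function of each element of $X$. Thus $|X|=\dim\mathcal F\le|X'|$. ∎

### Proof of Theorem 4

Let DISJ be the following problem. The input is a list of pairs $(\varphi_i,G_i)$, each consisting of a 3CNF formula and an undirected graph. The question is whether, for some $i$, the formula $\varphi_i$ is satisfiable and $G_i$ is not 3-colorable.

DISJ is clearly in $\Theta^p_2$, and it is $\Theta^p_2$-hard by the standard census argument. A machine with non-adaptive NP queries accepts iff for some $j$, (i) there are $j$ queries with answer yes such that the machine accepts when exactly these are answered yes, and (ii) there are no $j+1$ queries with answer yes. Condition (i) is in NP and condition (ii) is in coNP.

**Point 1.** We reduce from DISJ and first treat a single pair $(\varphi,G)$. We may assume that $\varphi$ has variables $1,\dots,l$ with $l\ge3$ and that $G$ has no isolated vertices. The schema has a binary symbol $E$, an $l$-ary symbol $R$, and unary symbols $L_{j,\beta}$ for $1\le j\le l$ and $\beta\in\{0,1\}$.

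The negative example $N$ consists of the edges of $G$, as $E$-facts in both directions, and of the facts $L_{j,\beta}(a_{j,\beta})$ for fresh values $a_{j,\beta}$. For a truth assignment $\bar\beta$, let $\bar a_{\bar\beta}=(a_{1,\beta_1},\dots,a_{l,\beta_l})$. There are two kinds of positive examples.

- For each set $S$ of three variables, let $\sigma_S$ be the map on $\mathsf{adom}(N)$ that identifies $a_{j,0}$ with $a_{j,1}$ for all $j\notin S$ and identifies nothing else. The example $P_S$ consists of $\sigma_S(N)$ and the facts $R(\sigma_S(\bar a_{\bar\beta}))$, for all $\bar\beta$ that satisfy every clause whose variables lie in $S$. It has at most eight $R$-facts.
- The example $P_{\mathrm{col}}$ consists of an $E$-triangle, with edges in both directions, and one further value that satisfies all $L_{j,\beta}$.

Any $E$- or $L_{j,\beta}$-fact missing from $N$ is sent to a non-fact of $P_S$ by a suitable $\sigma_S$ (for $L_{j,\beta}$, take $j\in S$). So no such fact is implied.

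Every homomorphism $N\to P_S$ agrees with $\sigma_S$ on the values $a_{j,\beta}$. Hence $R(\bar a)$ is sent to a fact by all homomorphisms to all $P_S$ iff $\bar a=\bar a_{\bar\beta}$ for a satisfying assignment $\bar\beta$ of $\varphi$. Finally, $P_{\mathrm{col}}$ has no $R$-facts, and $N$ maps to it iff $G$ is 3-colorable. So $N$ lacks an implied fact iff $\varphi$ is satisfiable and $G$ is not 3-colorable.

For a list of pairs, carry out this construction with disjoint schemas and values, obtaining $(\mathsf P_i,\{N_i\})$. Let $O_i$ consist of all facts over the $i$-th schema on one fresh value $o_i$. Take the negative example $N=\bigcup_iN_i$ and the positive examples
$$P\cup\bigcup_{i'\ne i}O_{i'}\qquad\text{for all }i\text{ and }P\in\mathsf P_i .$$
The homomorphisms from $N$ to such an example are the homomorphisms $N_i\to P$, extended by mapping each other $N_{i'}$ to $o_{i'}$.

Consider a fact over the $i$-th schema. If it has a value outside $\mathsf{adom}(N_i)$, then it is not implied, as witnessed by the extension of any $\sigma_S$ for the $i$-th pair. Otherwise, it is implied iff it was implied for $(\mathsf P_i,\{N_i\})$. So a fitting ontology exists iff the list is in DISJ.

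**Point 2.** Let $n$ be the size of $(\mathsf P,\mathsf N)$ and let $d=\lfloor\log_2n\rfloor+1$. A *sample* chooses, for each $N\in\mathsf N$ and $P\in\mathsf P$, a set $H_{N,P}$ of homomorphisms $N\to P$ whose vectors are linearly independent. Its *size* is $\sum_{N,P}|H_{N,P}|$. This is at most $b=n^2(n^2+1)^d=n^{O(\log n)}$. In a sample of maximum size, each $H_{N,P}$ satisfies the spanning hypothesis of Lemma 4.

For $0\le j\le b$, consider two conditions.

- $\mathrm{Yes}_j$: there are a sample of size $j$ and, for each $N\in\mathsf N$, a fact $R(\bar a)\notin N$ over $\mathsf{adom}(N)$ such that $R(h(\bar a))\in P$ for all $P\in\mathsf P$ and $h\in H_{N,P}$.
- $\mathrm{More}_j$: there is a sample of size greater than $j$.

If a fitting ontology exists and $j$ is the maximum size of a sample, then $\mathrm{Yes}_j$ holds and $\mathrm{More}_j$ fails. Conversely, suppose that $\mathrm{Yes}_j$ holds and $\mathrm{More}_j$ fails. Then the sample in $\mathrm{Yes}_j$ has maximum size. By Lemma 4, the chosen facts are implied, so a fitting ontology exists.

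Both conditions can be checked nondeterministically in time polynomial in $b$. By the NP-completeness of 3SAT and 3-colorability, we can therefore compute, in time polynomial in $b$, a formula $\varphi_j$ that is satisfiable iff $\mathrm{Yes}_j$ holds and a graph $G_j$ that is 3-colorable iff $\mathrm{More}_j$ holds. The list $(\varphi_j,G_j)_{0\le j\le b}$ is in DISJ iff a fitting ontology exists. ∎
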